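\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\T}{{\sf T}}
\newcommand{\RR}{\mathbb R}\newcommand{\EE}{\mathbb E}
\newcommand{\A}{\mathbf A}\newcommand{\B}{\mathbf B}\newcommand{\C}{\mathbf C}
\newcommand{\D}{\mathbf D}\newcommand{\F}{\mathbf F}\newcommand{\G}{\mathbf G}
\newcommand{\bH}{\mathbf H}\newcommand{\I}{\mathbf I}\newcommand{\J}{\mathbf J}
\newcommand{\bL}{\mathbf L}\newcommand{\M}{\mathbf M}\newcommand{\bO}{\mathbf O}
\newcommand{\bP}{\mathbf P}\newcommand{\Q}{\mathbf Q}\newcommand{\R}{\mathbf R}
\newcommand{\bS}{\mathbf S}\newcommand{\bT}{\mathbf T}\newcommand{\U}{\mathbf U}
\newcommand{\V}{\mathbf V}\newcommand{\W}{\mathbf W}\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}\newcommand{\Z}{\mathbf Z}
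\newcommand{\one}{\mathbf 1}\newcommand{\ee}{\mathbf e}
\newcommand{\bDelta}{\boldsymbol\Delta}\newcommand{\bSigma}{\boldsymbol\Sigma}
\newcommand{\bTheta}{\boldsymbol\Theta}\newcommand{\bphi}{\boldsymbol\phi}
\newcommand{\cT}{\mathcal T}\newcommand{\cS}{\mathcal S}\newcommand{\cB}{\mathcal B}
\newcommand{\ms}{\mathfrak m}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\title{Signal-plus-Noise Decomposition of Large Random Kronecker Graphs\\ with General Initiators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random Kronecker graphs describe a network of $N$ vertices through one small initiator matrix. Their adjacency is known to be a small-rank signal plus homogeneous noise when the initiator is within $O(N^{-1/2})$ of a constant matrix. We remove this restriction. To each initiator we attach an explicit capacity $\kappa$. Suppose $\kappa>1$, rescale rows and columns, and discard at most $N^{1-c}$ vertices. We prove that the adjacency then equals, up to $N^{-c}$ in spectral norm, a deterministic signal of rank at most $N^{1-c}$ plus an i.i.d.\ Gaussian matrix turned by rotations that fix the signal. For $\kappa<1$, no rescaling yields such a decomposition. Apart from boundary cases, we determine when vertices must be discarded, and we find the optimal rank exponent when none are. We also locate every singular value, and show that without rescaling the singular values are log-normal. For nearly constant initiators, we extend the range where rank $O(\log N)$ suffices to the sharp scale $d^{-1/4}$, with $d$ the average degree.
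\end{abstract}

\section{Introduction}

Real networks are sparse and their degrees are uneven. The random Kronecker graph \cite{leskovec} produces both features from a few parameters. Its edge probabilities are the entries of the $K$-th Kronecker power of an $m\times m$ initiator $\bP_1$, so that it has $N=m^K$ vertices.

Spectral methods for such a graph rest on a separation of its adjacency $\A$ into signal and noise. Liao, Xia, Niu and Xiao \cite[Theorem~1]{liao} obtained one for initiators with entries $p+O(N^{-1/2})$. Up to a polylogarithmic error in spectral norm, $\A$ is then a matrix of rank at most $(m-1)K+1$ plus noise with independent entries of a common variance.

That hypothesis excludes every fixed non-constant initiator. For such an initiator, two obstacles appear: (i) the variances of the edges differ by powers of $N$, so the noise is far from homogeneous; and (ii) the number of signal directions above the noise can be a power of $N$ larger than the degree.

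\subsection{Our Approach and Contribution}

We balance the initiator, which balances the whole graph, and observe that the balanced signal is automatically delocalized. We then show that balanced noise acts on any delocalized subspace as Gaussian noise does. Our results are as follows.
\begin{enumerate}
\item Theorem~\ref{th:main} gives a signal-plus-Gaussian-noise decomposition for every fixed initiator of capacity $\kappa>1$. It also allows initiators that vary with $N$, as in \cite{liao}.
\item Theorem~\ref{th:sharp} shows that the threshold $\kappa=1$ is sharp, and that the larger rank, the rotations and the removal of vertices cannot be avoided in general. Theorem~\ref{th:lognormal} does the same for balancing.
\item Theorem~\ref{th:flat} treats nearly constant initiators without balancing. For dense graphs, it extends the decomposition of \cite{liao} from deviations $O(N^{-1/2})$ to the optimal scale $N^{-1/4}$, at the same rank.
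\item Theorem~\ref{th:spectrum} locates all singular values of the balanced adjacency to within $N^{-c}$. When no vertex is removed, the balancing can be computed from the unlabeled graph (Proposition~\ref{pr:data}).
\end{enumerate}

\subsection{Related Work}

\paragraph{Kronecker graph model.}
The spectrum of the deterministic Kronecker power is described in \cite{leskovec}. Degrees, small subgraphs and connectivity of the random graph are studied in \cite{spk,kang,ry}. The closest work is \cite{liao}, and we know of no extension of its decomposition to general initiators.

\paragraph{Spiked models and inhomogeneous noise.}
The outlier transition goes back to \cite{bbp}; see \cite{bgn} for singular values and \cite{huang} for growing rank in homogeneous ensembles. The recent results \cite{dfw,ghlz} for sparse or inhomogeneous noise concern finite rank. Bandeira, Cipolloni, Schr\"oder and van Handel \cite{bcsv} compare very general random matrices with free models. Their Theorem~2.7 locates the top outlier for a signal of rank $r$, with an error that, for independent entries of variance at most $\sigma_*^2$, is of order $\sigma_*\sqrt r$. This quantity can diverge polynomially here (Section~\ref{sec:ex}).

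The idea of whitening count data by Sinkhorn scaling is due to Landa, Zhang and Kluger \cite{lzk}. They prove the Marchenko--Pastur law and the convergence of the noise edge for Poisson matrices whose means are comparable and bounded below. Both conditions fail for fixed non-constant initiators.

Our Lemma~\ref{le:iso} is a version of the isotropic law of \cite{ky} that holds simultaneously on a subspace of polynomial dimension, at a coarser spectral scale. Its proof combines the vector Dyson equation \cite{aek} with the matrix Efron--Stein inequality \cite{pmt}.

\subsection{Notations and Organization of the Paper}

\paragraph{Notations.}
We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_1(\X)\ge\sigma_2(\X)\ge\cdots$ for singular values. The dilation of $\X$ is $\left(\begin{smallmatrix}0&\X\\ \X^\T&0\end{smallmatrix}\right)$, and $\X_\cT$ is the principal submatrix on $\cT$. The semicircle law on $[-2,2]$ is $\mu$. Positive constants $c,C$ do not depend on $K$ and may change from line to line. All statements are for large $K$, and ``w.h.p.''\ means with probability at least $1-N^{-c}$.

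\medskip
Section~\ref{sec:model} sets up the model, Section~\ref{sec:main} states the results, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes. All proofs are in the appendices.

\section{System Model and Preliminaries}\label{sec:model}

Fix $m\ge2$. Vertices are words $x\in[m]^K$. Any array indexed by letters is extended to words by multiplication; for example, $P_{xy}=\prod_kP_{x_ky_k}$.

\begin{Definition}[Random Kronecker graph]
Let $\bP_1=(P_{uv})\in(0,1)^{m\times m}$ and $\bP_K=\bP_1^{\otimes K}$. The adjacency $\A$ has independent entries $A_{xy}\sim{\rm Bern}(P_{xy})$. We denote by $\bar p$ the average entry of $\bP_K$.
\end{Definition}

As in \cite{liao}, the graph is directed. All our statements are equivariant under a relabeling of the vertices, so we omit the unknown permutation.

By Sinkhorn's theorem \cite{sk}, there is a unique factorization
\[
P_{uv}=a_uQ_{uv}b_v,\qquad \Q=(Q_{uv})\text{ doubly stochastic},\qquad a_u,b_v>0,\qquad \prod_ua_u=\prod_ub_u .
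\]

\begin{Definition}[Capacity and balanced adjacency]
Put $w_{uv}=a_ub_v$ and
\[
\kappa=\Big(\prod_ua_ub_u\Big)^{1/m},\qquad \psi(t)=\sum_{u,v}Q_{uv}w_{uv}^{-t},\qquad \psi_*=\inf_{t>0}\psi(t).
\]
We call $\kappa$ the capacity. The balanced adjacency $\W$ and its mean $\M$ are
\[
W_{xy}=\frac{A_{xy}}{\sqrt{(1-\bar p)\,w_{xy}}},\qquad \M=\frac{\M_1^{\otimes K}}{\sqrt{1-\bar p}},\qquad \M_1=\big(\sqrt{P_{uv}Q_{uv}}\big)_{u,v}.
\]
\end{Definition}

Jensen's inequality gives $\psi(t)\ge m\kappa^{-t}$, so $\psi_*<1$ implies $\kappa>1$.

\begin{Assumption}[Supercritical initiator]\label{as}
The initiator may depend on $K$. For some constant $\gamma\in(0,1)$,
\[
\kappa\ge1+\gamma,\qquad \min_{u,v}P_{uv}\ge\gamma,\qquad \max_{x,y}P_{xy}\le1-\gamma,\qquad \max_{x,y}P_{xy}-\min_{x,y}P_{xy}\le N^{-\gamma}.
\]
\end{Assumption}

\begin{Remark}[On Assumption~\ref{as}]\normalfont
For a fixed initiator, $\max P_{xy}$ decays as a power of $N$, and the assumption says only that $\kappa>1$. For $P_{uv}=p+O(N^{-1/2})$, it holds whenever $p^K$ stays away from $1$ and $Np^K\ge N^c$, since then $\kappa=mp(1+o(1))$. This includes the case of constant $p^K$ in \cite{liao}.
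\end{Remark}

\begin{Definition}[Core]\label{de:core}
Let $\cT_\rho$ be the set of words in which every letter has frequency within $\rho$ of $1/m$. If $\psi(t)\le1-\gamma$ for some $t\in(0,1/\gamma]$, the core is $\cT=[m]^K$. Otherwise it is $\cT=\cT_\rho$, with $\rho=\log(1+\gamma)/(4m\log(1/\gamma))$. We put $n=|\cT|$.
\end{Definition}

For a fixed initiator with $\psi_*<1$, we always take $\gamma$ small enough that the core is the whole graph.

\section{Main Results}\label{sec:main}

We give the general decomposition in Section~\ref{sec:gen}, return to nearly constant initiators in Section~\ref{sec:flat}, and describe the spectrum in Section~\ref{sec:spec}.

\subsection{Analysis of Kronecker graphs with a general initiator}\label{sec:gen}

Let $\bS_\tau=\U\bTheta\V^\T$ be the part of the singular value decomposition (SVD) of $\M_\cT$ with singular values larger than $\tau$. Let $r(\tau)$ be the number of singular values of $\M$ larger than $\tau$. The first result, proven in Appendix~\ref{ap:signal}, describes this signal.

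\begin{Proposition}[Small rank and delocalization of the signal]\label{pr:signal}
Under Assumption~\ref{as}:
\begin{itemize}
\item[(i)] $N-n\le N^{1-c}$.
\item[(ii)] If $\tau\ge N^{-\gamma/8}$, the rows of $\U$ and $\V$ have norm at most $CN^{-\gamma/8}$, and $\rank\bS_\tau\le r(\tau)\le CN^{1-\gamma/4}$.
\item[(iii)] If the initiator is fixed and $|\log\tau|=o(K)$, then $r(\tau)=N^{\alpha+o(1)}$, where
\[
\alpha=\inf_{t>0}\ \log_m\sum_{i=1}^m\sigma_i(\M_1)^t\in[0,1).
\]
Moreover, $\alpha>0$ if and only if $\rank\bP_1\ge2$.
\end{itemize}
\end{Proposition}

The second result, proven in Appendix~\ref{ap:noise}, concerns the noise and does not use the Kronecker structure. Fix $c_0\in(0,1/4]$ and put $\varepsilon=n^{-c_0}$. Call a random matrix $\Z\in\RR^{n\times n}$ \emph{admissible} if its entries are independent, centered and bounded by $\varepsilon$, and if their variances sum to a number in $[1-\varepsilon,1+\varepsilon]$ along each row and each column. Throughout, $\G\in\RR^{n\times n}$ has i.i.d.\ $\mathcal N(0,1/n)$ entries and is independent of the graph and of $\Z$.

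\begin{Proposition}[Gaussian form of balanced noise]\label{pr:noise}
Let $\Z$ be admissible. Let $\U,\V\in\RR^{n\times r}$ be deterministic, with orthonormal columns and rows of norm at most $\varepsilon$. With probability at least $1-n^{-1}$, there are orthogonal matrices $\bO_1,\bO_2$ such that
\[
\bO_1\U=\U,\qquad \bO_2\V=\V,\qquad \|\Z-\bO_1\G\bO_2^\T\|\le C\varepsilon^{1/90}.
\]
\end{Proposition}

Together they yield our main theorem, proven in Appendix~\ref{ap:main}.

\begin{Theorem}[Signal-plus-noise decomposition for general initiators]\label{th:main}
Let Assumption~\ref{as} hold and let $N^{-\gamma/8}\le\tau\le1$. W.h.p., there are orthogonal matrices $\bO_1,\bO_2$ with $\bO_1\U=\U$ and $\bO_2\V=\V$ such that
\begin{equation}\label{eq:main}
\big\|\W_\cT-\big(\bS_\tau+\bO_1\G\bO_2^\T\big)\big\|\le\tau+N^{-c}.
\end{equation}
Here $c>0$ depends only on $m$ and $\gamma$.
\end{Theorem}

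The noise in \eqref{eq:main} has norm $2+o(1)$. The choice $\tau=N^{-\gamma/8}$ gives error $N^{-c}$ and rank at most $N^{1-c}$. For a fixed initiator, $\tau=1/K$ gives error $o(1)$ and rank at most $N^{\alpha+o(1)}$.

\begin{Remark}[On the rotations]\normalfont
The rotations depend on $\A$ and $\G$, but they can be randomized. Let $\bT_1,\bT_2$ be independent Haar elements of the orthogonal groups that fix $\U$ and $\V$. Then the matrices $\tilde\bO_i=\bO_i\bT_i$ are Haar on those groups and independent of $\A$, and $\tilde\G=\bT_1^\T\G\bT_2$ has the law of $\G$. By \eqref{eq:main}, $\tilde\bO_1^\T\W_\cT\tilde\bO_2$ is within $\tau+N^{-c}$ of $\bS_\tau+\tilde\G$. So, in uniformly random bases of the complements of the signal spaces, the graph can be coupled to the Gaussian spiked model with the same signal.
\end{Remark}

Theorem~\ref{th:main} differs in form from \cite[Theorem~1]{liao}. The next result, proven in Appendix~\ref{ap:sharp}, shows why it must.

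\begin{Theorem}[Sharpness]\label{th:sharp}
Let the initiator be fixed.
\begin{itemize}
\item[(i)] \emph{Capacity.} If $\kappa<1$, then w.h.p.\ $\rank\A\le N^{1-c}$.
\item[(ii)] \emph{Core.} If $\kappa>1$, $\psi_*>1$ and $\min w_{uv}<1$, then for any deterministic $\bS$, w.h.p.\ $\|\W-\bS\|\ge N^c$.
\item[(iii)] \emph{Rank.} If $\psi_*<1$, then w.h.p.\ every $\bL$ with $\|\W-\bL\|\le N^{o(1)}$ has rank at least $N^{\alpha-o(1)}$.
\item[(iv)] \emph{Rotations.} Let $\kappa>1$, $\rank\bP_1\ge2$ and $\tau\to0$. Any random matrix $\Z'$ whose entries have second moment at most $1/n$, however it is coupled to $\A$, satisfies $\|\W_\cT-\bS_\tau-\Z'\|\ge1-o_P(1)$.
\end{itemize}
\end{Theorem}

Rescaling cannot increase rank, and the median singular value of $\G$ is bounded away from zero. Hence (i) rules out \eqref{eq:main} with error $o(1)$ for every rescaling, every signal of rank $o(N)$, and every set of $n\ge N/2$ vertices. Since $\min w_{uv}>1$ forces $\psi_*=0$, the only initiators left unclassified lie on the boundaries $\kappa=1$, $\psi_*=1$ and $\min w_{uv}=1$.

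\subsection{Nearly constant initiators}\label{sec:flat}

Expanding the $K$-th Kronecker power of the SVD of $\bP_1$ gives an SVD of $\bP_K$. For fixed $j\ge0$, let $\bP^{(j)}$ collect the terms in which at most $j$ factors differ from the leading one. Its rank is at most $\sum_{i\le j}\binom Ki(m-1)^i$, which equals $(m-1)K+1$ for $j=1$. The following is proven in Appendix~\ref{ap:flat}; here $n=N$.

\begin{Theorem}[Decomposition without balancing]\label{th:flat}
Let $P_{uv}=p(1+\delta X_{uv})$ with $|X_{uv}|\le1$. Put $d=Np^K$ and $v=p^K(1-p^K)$. Suppose that $0<\delta\le N^{-\gamma}$, $d\ge N^\gamma$ and $p^K\le1-\gamma$.
\begin{itemize}
\item[(i)] With $\Z=\A-\bP_K$, we have $\|\A-(\bP^{(j)}+\Z)\|\le3d\delta^{j+1}$. Rescaling the entries of $\Z$ to have variance exactly $v$ changes it by $O(K\delta\sqrt d)$ in norm, w.h.p.
\item[(ii)] W.h.p., there are orthogonal $\bO_1,\bO_2$, fixing the left and right singular vectors of $\bP^{(j)}$ respectively, with
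\[
\big\|\A-\big(\bP^{(j)}+\sqrt{Nv}\,\bO_1\G\bO_2^\T\big)\big\|\le3d\delta^{j+1}+N^{-c}\sqrt d .
\]
\item[(iii)] Suppose that $\X=(X_{uv})$ has zero row and column sums, $\|\X\|\ge\gamma$, and $\delta^{j+1}\sqrt d\to\infty$. Then w.h.p.\ every $\bL$ with $\|\A-\bL\|=O(\sqrt d)$ has rank at least $\binom K{j+1}$.
\end{itemize}
\end{Theorem}

The noise has norm of order $\sqrt d$. Rank $(m-1)K+1$ therefore suffices for $\delta\ll d^{-1/4}$, while rank $O(\log N)$ fails in general for $\delta\gg d^{-1/4}$.

\begin{Remark}[Comparison with \cite{liao}]\normalfont
For $\delta=O(N^{-1/2})$ and $j=1$, the elementary bound in (i) is $O(p^K)$, with no logarithmic factor. The linearized signal of \cite{liao} is within $d((1+\delta)^K-1-K\delta)\le d(K\delta)^2$ of $\bP_K$, so (i) recovers the decomposition given there. The accompanying bound $\|\A\|=\tilde O(\sqrt N)$ in \cite{liao} should be read for the centered matrix, since $\|\A\|\ge\one^\T\A\one/N\approx d$.
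\end{Remark}

\subsection{Singular spectrum and balancing from data}\label{sec:spec}

Define the quarter-circle quantiles $\lambda_k\in[0,2]$ by $\mu([\lambda_k,2])=k/(2n)$, and put $f(t)=(t+t^{-1}-2)1_{t>1}$. The next two theorems are proven in Appendix~\ref{ap:spec}.

\begin{Theorem}[All singular values of the balanced adjacency]\label{th:spectrum}
Under Assumption~\ref{as}, w.h.p.
\[
\max_{1\le k\le n}\big|\sigma_k(\W_\cT)-\lambda_k-f(\sigma_k(\M_\cT))\big|\le N^{-c}.
\]
\end{Theorem}

In contrast with \cite[Theorem~2]{liao}, the spikes may be repeated, unbounded and polynomially many.

The raw adjacency behaves quite differently. Let $\varsigma_a$ and $\varsigma_b$ be the standard deviations of $\log a_u$ and $\log b_u$ for $u$ uniform in $[m]$. Let $\Phi$ be the standard normal distribution function.

\begin{Theorem}[Log-normal law for the raw adjacency]\label{th:lognormal}
For a fixed initiator with $\kappa>1$ and each $\beta\in(0,1)$,
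\[
\frac1{\sqrt K}\log\frac{\sigma_{\lceil\beta N\rceil}(\A)^2}{\kappa^K}\longrightarrow(\varsigma_a+\varsigma_b)\,\Phi^{-1}(1-\beta)\qquad\text{in probability.}
\]
\end{Theorem}

If $\bP_1$ has constant row and column sums, then $\W$ is a scalar multiple of $\A$. In all other cases $\varsigma_a+\varsigma_b>0$, and the ratio of the upper and lower quartiles of the singular values of $\A$ diverges. No scalar multiple of $\A$ then has a decomposition like \eqref{eq:main}, so balancing is necessary.

The weights $w_{xy}$ involve the hidden labels. The following result, proven in Appendix~\ref{ap:data}, shows that the labels are not needed. It is an instance of the stability of matrix scaling under a spectral gap, for which see \cite{klr}.

\begin{Proposition}[Balancing from data]\label{pr:data}
Let Assumption~\ref{as} hold, in the first case of Definition~\ref{de:core}. W.h.p., $\A$ can be made doubly stochastic by rescaling its rows and columns. The entrywise square root of the resulting matrix equals $\sqrt{1-\bar p}\,\D_1\W\D_2$, with $\D_i$ diagonal and $\|\D_i-\I\|\le N^{-c}$.
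\end{Proposition}

\section{Examples and Discussions}\label{sec:ex}

For $m=2$, one has $\kappa=\sqrt{P_{11}P_{22}}+\sqrt{P_{12}P_{21}}$. All three phases occur.
\begin{itemize}
\item[(i)] For $\bP_1=\left(\begin{smallmatrix}0.9&0.3\\0.3&0.9\end{smallmatrix}\right)$, we have $\kappa=1.2$ and $\psi_*=0$, so no vertex is removed. The exponent $\alpha\approx0.56$ is the binary entropy of $\frac12\log_21.2$. There are thus about $N^{0.56}$ outliers, while the degree is about $N^{0.26}$. The largest variance in $\W$ is about $N^{-0.42}$, so the quantity $\sigma_*\sqrt r$ of \cite{bcsv} diverges.
\item[(ii)] For $\bP_1=\left(\begin{smallmatrix}0.99&0.5\\0.5&0.44\end{smallmatrix}\right)$, we have $\kappa=1.16$, $\psi_*>1$ and $w_{22}<1$. The decomposition holds on the core and fails for $\W$ itself. In Theorem~\ref{th:lognormal}, $\varsigma_a+\varsigma_b=\log1.5$.
\item[(iii)] For $\bP_1=\left(\begin{smallmatrix}0.9&0.6\\0.6&0.1\end{smallmatrix}\right)$, we have $\kappa=0.9$. The average degree $1.1^K$ grows polynomially in $N$, yet $\A$ has rank $o(N)$.
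\end{itemize}

\section{Conclusion}\label{sec:con}

The signal-plus-noise structure of random Kronecker graphs extends from nearly constant initiators to all initiators of capacity larger than one, and it fails below one. We have not optimized the exponent $c$ or settled the boundary cases. Nor have we shown how to find a proper core from the unlabeled graph.

\begin{thebibliography}{99}\small
\bibitem{aek} O.~Ajanki, L.~Erd\H os, T.~Kr\"uger. Universality for general Wigner-type matrices. \emph{Probab. Theory Related Fields} 169, 2017.
\bibitem{bbp} J.~Baik, G.~Ben Arous, S.~P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33, 2005.
\bibitem{bcsv} A.~Bandeira, G.~Cipolloni, D.~Schr\"oder, R.~van Handel. Matrix concentration inequalities and free probability II. arXiv:2406.11453.
\bibitem{bgn} F.~Benaych-Georges, R.~Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{J. Multivariate Anal.} 111, 2012.
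\bibitem{dz} A.~Dembo, O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, 1998.
\bibitem{dfw} I.~Dumitriu, JD~Flynn, Z.~Wang. BBP phase transition for a doubly sparse deformed model. arXiv:2603.04832.
\bibitem{ghlz} R.~Geng, Z.~He, D.-Z.~Liu, G.~Zou. BBP transition for deformed inhomogeneous random matrices. arXiv:2610.24796.
\bibitem{hhm} J.~H\k{a}z{\l}a, T.~Holenstein, E.~Mossel. Product space models of correlation: between noise stability and additive combinatorics. arXiv:1509.06191.
\bibitem{huang} J.~Huang. Mesoscopic perturbations of large random matrices. arXiv:1412.4193.
\bibitem{kang} M.~Kang, M.~Karo\'nski, C.~Koch, T.~Makai. Properties of stochastic Kronecker graphs. arXiv:1410.6328.
\bibitem{ky} A.~Knowles, J.~Yin. The isotropic semicircle law and deformation of Wigner matrices. arXiv:1110.6449.
\bibitem{klr} T.~C.~Kwok, L.~C.~Lau, A.~Ramachandran. Spectral analysis of matrix scaling and operator scaling. \emph{SIAM J. Comput.} 50, 2021.
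\bibitem{lzk} B.~Landa, T.~Zhang, Y.~Kluger. Biwhitening reveals the rank of a count matrix. arXiv:2103.13840.
\bibitem{lvy} R.~Lata{\l}a, R.~van Handel, P.~Youssef. The dimension-free structure of nonhomogeneous random matrices. \emph{Invent. Math.} 214, 2018.
\bibitem{leskovec} J.~Leskovec, D.~Chakrabarti, J.~Kleinberg, C.~Faloutsos, Z.~Ghahramani. Kronecker graphs: an approach to modeling networks. \emph{J. Mach. Learn. Res.} 11, 2010.
\bibitem{liao} Z.~Liao, Y.~Xia, C.~Niu, Y.~Xiao. Analysis and approximate inference of large random Kronecker graphs. arXiv:2306.08489.
\bibitem{mos} E.~Mossel, K.~Oleszkiewicz, A.~Sen. On reverse hypercontractivity. \emph{Geom. Funct. Anal.} 23, 2013.
\bibitem{pmt} D.~Paulin, L.~Mackey, J.~Tropp. Efron--Stein inequalities for random matrices. \emph{Ann. Probab.} 44, 2016.
\bibitem{ry} M.~Radcliffe, S.~Young. Connectivity and giant component of stochastic Kronecker graphs. arXiv:1310.7652.
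\bibitem{spk} C.~Seshadhri, A.~Pinar, T.~Kolda. An in-depth analysis of stochastic Kronecker graphs. \emph{J. ACM} 60, 2013.
\bibitem{sk} R.~Sinkhorn, P.~Knopp. Concerning nonnegative matrices and doubly stochastic matrices. \emph{Pacific J. Math.} 21, 1967.
\end{thebibliography}

\appendix

\section{Useful Lemmas}

We use the inequalities of Weyl, Hoeffding and Bernstein freely, together with four known results.

\begin{Lemma}[Norm bound, {\cite[Remark~4.12]{lvy}}]\label{le:norm}
Let $\bH$ be a symmetric $\ell\times\ell$ matrix whose entries on and above the diagonal are independent and centered. Suppose $|H_{ij}|\le\varepsilon$ and $\max_i\sum_j\EE H_{ij}^2\le\sigma^2$. Then, for $t\ge0$ and $0<\delta\le1$,
\[
\mathbb P\big(\|\bH\|>2(1+\delta)\sigma+t\big)\le\ell\exp\big(-\delta t^2/(C\varepsilon^2)\big).
\]
\end{Lemma}

We apply this to non-symmetric matrices through their dilations.

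\begin{Lemma}[Matrix Efron--Stein inequality, {\cite[Theorem~4.2]{pmt}}]\label{le:es}
Let $\X$ be a bounded Hermitian matrix function of independent variables. Let $\X^e$ be obtained by resampling variable $e$, and let $\EE'$ average over the new sample. Put $\mathcal V=\frac12\sum_e\EE'(\X^e-\X)^2$. For integers $p\ge1$,
\[
\EE\tr(\X-\EE\X)^{2p}\le(4p-2)^p\,\EE\tr\mathcal V^p .
\]
\end{Lemma}

\begin{Lemma}[Reverse hypercontractivity, \cite{mos}; see also {\cite[Section~1.2]{hhm}}]\label{le:hit}
Fix a doubly stochastic $\Q$ with positive entries, and $\delta>0$. There is $c>0$, independent of $K$, such that $\sum_{x\in I,\,y\in J}Q_{xy}\ge cN$ for all $I,J\subset[m]^K$ of size at least $\delta N$.
\end{Lemma}

\begin{Lemma}[Cram\'er's theorem, \cite{dz}]\label{le:cramer}
Take finitely many weights $\pi_i>0$ and reals $\ell_i$. For $\delta<\max_i\ell_i$,
\[
\frac1K\log\sum_{i_1,\dots,i_K}\pi_{i_1}\cdots\pi_{i_K}\,1_{\ell_{i_1}+\dots+\ell_{i_K}>\delta K}\longrightarrow\inf_{t\ge0}\Big(\log\sum_i\pi_ie^{t\ell_i}-t\delta\Big),
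\]
and the limit is continuous in $\delta$ on this range.
\end{Lemma}

\section{Mathematical Proofs}

\subsection{Proof of Proposition~\ref{pr:signal}}\label{ap:signal}

Let $\varrho=\max P_{uv}/\min P_{uv}\le1/\gamma$. Since $a_u=\sum_vP_{uv}/b_v$, any two of the $a_u$ have ratio at most $\varrho$. The same holds for the $b_v$. Thus entries of $\M_1$ have ratios at most $\varrho^2$, and entries of $\Q$ have ratios at most $\varrho^3$. In particular $Q_{uv}\ge\gamma^3/m$, so
\begin{equation}\label{eq:mix}
\Q=\gamma^3\one\one^\T/m+(1-\gamma^3)\Q',\qquad \Q'\text{ doubly stochastic}.
\end{equation}
The numbers $\log(a_u/\sqrt\kappa)$ sum to zero and are bounded by $\log(1/\gamma)$ in modulus, and likewise for $b$. Therefore
\begin{equation}\label{eq:typ}
|\log w_{xy}-K\log\kappa|\le2Km\rho\log(1/\gamma)\qquad(x,y\in\cT_\rho).
\end{equation}

\paragraph{Item (i).} Hoeffding's inequality gives $N-|\cT_\rho|\le2mNe^{-2\rho^2K}$.

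\paragraph{Item (ii).} Each row of $\M$ has squared norm $\sum_yP_{xy}Q_{xy}/(1-\bar p)\le\gamma^{-1}\max P_{xy}$. We claim that any two rows are at distance at most $CN^{-\gamma/4}$. This is immediate if $\max P_{xy}\le N^{-\gamma/2}$. Otherwise, Assumption~\ref{as} gives $\varrho^K=1+O(N^{-\gamma/2})$. All entries of $\M$ then agree up to a factor $1+O(N^{-\gamma/2})$, and the claim follows again. It also holds for columns, and it passes to $\M_\cT$.

Since $\U=\M_\cT\V\bTheta^{-1}$, any two rows of $\U$ are at distance at most $CN^{-\gamma/4}/\tau$. Their average $\U^\T\one/n$ has norm at most $n^{-1/2}$. So each row has norm at most $CN^{-\gamma/8}$, and likewise for $\V$. Applying the same argument to $\M$ and summing the squared row norms gives $r(\tau)\le CN^{1-\gamma/4}$. Finally, $\sigma_k(\M_\cT)\le\sigma_k(\M)$ gives $\rank\bS_\tau\le r(\tau)$.

\paragraph{Item (iii).} By Jensen's inequality, $\sigma_1(\M_1)\ge m^{-1}\sum Q_{uv}\sqrt{w_{uv}}\ge\sqrt\kappa>1$. The singular values of $\M_1^{\otimes K}$ are the $K$-fold products of those of $\M_1$. Apply Lemma~\ref{le:cramer} near $\delta=0$, with $\pi_i=1$ and $\ell_i=\log\sigma_i(\M_1)$ over the nonzero singular values. This gives $r(\tau)=N^{\alpha+o(1)}$.

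Taking $t=2$ shows that $m^\alpha\le\sum P_{uv}Q_{uv}<m$. The sum $\sum_i\sigma_i(\M_1)^t$ exceeds $1$ for $t>0$, diverges as $t\to\infty$, and tends to $\rank\M_1=\rank\bP_1$ as $t\to0$. This proves the last assertion. \qed

\subsection{Proof of Proposition~\ref{pr:noise}}\label{ap:noise}

Let $\bH$ be the dilation of $\Z$, and let $\F=\diag(\U,\V)\in\RR^{2n\times2r}$.

\begin{Lemma}[Isotropy on a delocalized subspace]\label{le:iso}
Put $\zeta=C\varepsilon^{1/30}$. With probability at least $1-n^{-2}$, we have $\|\bH\|\le2+\zeta$ and, for all intervals $\mathcal I$,
\[
\big\|\F^\T1_{\mathcal I}(\bH)\F-\mu(\mathcal I)\I\big\|\le\zeta,\qquad \Big|\frac1{2n}\tr1_{\mathcal I}(\bH)-\mu(\mathcal I)\Big|\le\zeta .
\]
\end{Lemma}

\begin{proof}
The norm bound is Lemma~\ref{le:norm} with $\delta=t=\sqrt\varepsilon$. Put $\eta=\varepsilon^{1/15}$. For $\operatorname{Im}z\ge\eta$, define
\[
\R=(\bH-z)^{-1},\quad \Y=\R\F\F^\T\R^*,\quad \bphi_k=\F^\T\R\ee_k,\quad g_k=\EE R_{kk},\quad y_k=\EE Y_{kk}.
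\]
Then $\|\R\|\le\eta^{-1}$, $\R^\T=\R$ and $Y_{kk}=\|\bphi_k\|^2$. Write $X\prec v$ if $(\EE|X|^p)^{1/p}\le C_{p,\nu}n^\nu v$ for all $p\ge1$ and $\nu>0$, uniformly in $z$ and in the indices. This relation is preserved by products and by maxima of polynomially many terms.

Let $s_{ij}=\EE H_{ij}^2$, $\cS=(s_{ij})$ and $t_{ij}=(H_{ij}^2+s_{ij})/2\le\varepsilon^2$. Bernstein's inequality gives, for deterministic $\mathbf h$,
\begin{equation}\label{eq:bern}
\sum_jt_{ij}\prec1,\qquad \sum_j(t_{ij}-s_{ij})h_j\prec\varepsilon\|\mathbf h\|_\infty .
\end{equation}
Resampling the entry $e=\{i,j\}$ gives $\bH^e=\bH+\xi_e\bDelta_e$, where $\bDelta_e=\ee_i\ee_j^\T+\ee_j\ee_i^\T$, $|\xi_e|\le2\varepsilon$ and $\EE'\xi_e^2=2t_{ij}$. The resolvent identity yields
\begin{align}
\R^e-\R&=-\xi_e\R^e\bDelta_e\R=\R\C_e\R,\qquad \C_e=-\xi_e\bDelta_e+\xi_e^2\bDelta_e\R^e\bDelta_e,\label{eq:res}\\
\Y^e-\Y&=-\xi_e(\R^e\bDelta_e\Y+\Y^e\bDelta_e\R^*).\label{eq:res2}
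\end{align}
The matrix $\C_e$ is supported on $\{i,j\}^2$. Its norm is at most $2|\xi_e|$, and its diagonal entries are at most $\xi_e^2/\eta$ in modulus.

\emph{Step 1: concentration of diagonal entries.}
Let $\|\mathbf x\|\le1$, with $\mathbf x$ possibly depending on $\bH$. Put $\mathbf f=\R^*\mathbf x$ and $\mathbf h=\R\ee_k$. By \eqref{eq:res},
\[
|\mathbf x^*(\R^e-\R)\ee_k|\le2|\xi_e|(|f_ih_j|+|f_jh_i|)+\xi_e^2\eta^{-1}(|f_ih_i|+|f_jh_j|).
\]
Squaring, summing and using \eqref{eq:bern}, we get
\begin{equation}\label{eq:proxy}
\sum_e\EE'|\mathbf x^*(\R^e-\R)\ee_k|^2\le C\varepsilon^2\|\mathbf f\|^2\|\mathbf h\|^2\Big(1+\eta^{-2}\max_i\sum_jt_{ij}\Big)\prec\varepsilon^2\eta^{-6}.
\end{equation}
Next,
\[
Y^e_{kk}-Y_{kk}=2\operatorname{Re}\,(\F\bphi_k)^*(\R^e-\R)\ee_k+\|\F^\T(\R^e-\R)\ee_k\|^2 .
\]
The first term is controlled by \eqref{eq:proxy} with $\mathbf x=\eta\F\bphi_k$. The second is at most $\xi_e^2\eta^{-2}(|h_i|^2+|h_j|^2)$. Hence $\sum_e\EE'|Y_{kk}^e-Y_{kk}|^2\prec\varepsilon^2\eta^{-8}$. Lemma~\ref{le:es} in dimension one, applied to real and imaginary parts, gives
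\begin{equation}\label{eq:conc}
R_{kk}-g_k\prec\varepsilon\eta^{-3}=\eta^{12},\qquad Y_{kk}-y_k\prec\varepsilon\eta^{-4}=\eta^{11}.
\end{equation}

\emph{Step 2: self-consistent equations.}
Exchangeability and centering give $\EE[H_{ij}\varphi(\bH)]=\frac12\EE[\xi_e(\varphi(\bH^e)-\varphi(\bH))]$ for bounded $\varphi$. With \eqref{eq:res} and \eqref{eq:res2}, this yields the exact identities
\begin{equation}\label{eq:stein}
\EE[\bH\R]=-\EE[\bSigma_\R\R],\qquad \EE[\bH\Y]=-\EE[\bSigma_\R\Y+\bSigma_\Y\R^*],
\end{equation}
where $\bSigma_\X=\frac12\sum_e\EE'[\xi_e^2\bDelta_e\X^e\bDelta_e]$.

By Cauchy--Schwarz, replacing $\X^e$ by $\X$ changes $\bSigma_\X$ by at most $\sup\|\X^e-\X\|\max_i\sum_jt_{ij}$ in norm. The supremum is at most $2\varepsilon\eta^{-2}$ for $\R$ and $4\varepsilon\eta^{-3}$ for $\Y$. After the replacement, the diagonal entries are $\sum_jt_{ij}X_{jj}$ and the off-diagonal entries are $t_{ij}X_{ji}$. The absolute row and column sums of the off-diagonal part, and hence its norm, are at most $\|\X\|\max_i(\sum_jt_{ij}^2)^{1/2}$. Here $(\sum_jt_{ij}^2)^{1/2}\prec\varepsilon$. Using \eqref{eq:bern} and \eqref{eq:conc} on the diagonal, we conclude that
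\begin{equation}\label{eq:self}
\|\bSigma_\R-\diag(\cS\mathbf g)\|\prec\eta^{12},\qquad \|\bSigma_\Y-\diag(\cS\mathbf y)\|\prec\eta^{11}.
\end{equation}
Since $\bH\R=\I+z\R$, it follows that
\begin{equation}\label{eq:dyson}
\big\|\I+(z+\diag(\cS\mathbf g))\,\EE\R\big\|\prec\eta^{11}.
\end{equation}
We note for later use that, so far, only the upper bound on the row sums of $\cS$ has been needed.

\emph{Step 3: solving the equations.}
The Stieltjes transform $\ms=\ms(z)$ of $\mu$ satisfies $z+\ms=-1/\ms$ and $|\ms|<1$. Taking imaginary parts gives $1-|\ms|^2=\operatorname{Im}z/\operatorname{Im}(z+\ms)\ge\eta/2$. The diagonal of \eqref{eq:dyson} reads
\[
g_k-\ms=\ms g_k\big((\cS\mathbf g)_k-\ms\big)+O_\prec(\eta^{11}).
\]
So the deterministic quantity $\Lambda(z)=\max_k|g_k-\ms|$ satisfies $\eta\Lambda/4\le2\Lambda^2+O_\prec(\eta^{11})$. For large $n$, it never equals $\eta/16$ on the half-plane $\operatorname{Im}z\ge\eta$. It is continuous and vanishes as $\operatorname{Im}z\to\infty$, so $\Lambda<\eta/16$ throughout. Hence $\Lambda\prec\eta^{10}$, and \eqref{eq:self} and \eqref{eq:dyson} give
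\begin{equation}\label{eq:mean}
\|\bSigma_\R-\ms\I\|\prec\eta^{10},\qquad \|\EE\R-\ms\I\|\prec\eta^9 .
\end{equation}
Now insert $\bH\Y=z\Y+\F\F^\T\R^*$ in \eqref{eq:stein}. With \eqref{eq:self}, \eqref{eq:mean} and $\|\Y\|\le\eta^{-2}$, we obtain
\[
\big\|\EE\Y-|\ms|^2\big(\F\F^\T+\diag(\cS\mathbf y)\big)\big\|\prec\eta^7 .
\]
By hypothesis, the diagonal entries of $\F\F^\T$ are at most $\varepsilon^2$. Thus $(1-(1+\varepsilon)|\ms|^2)\max_ky_k\prec\eta^7$. Together with \eqref{eq:conc}, this gives
\[
\omega:=\max_k\|\bphi_k\|^2\prec\eta^6 .
\]

\emph{Step 4: concentration in spectral norm.}
Let $\D_e=\F^\T(\R^e-\R)\F$. By \eqref{eq:res}, $\D_e=[\bphi_i,\bphi_j]\,\tilde\C_e\,[\bphi_i,\bphi_j]^\T$, where $\tilde\C_e$ is the $2\times2$ block of $\C_e$. Therefore
\[
\D_e\D_e^*\preceq8\xi_e^2\,\omega\,(\bphi_i\bphi_i^*+\bphi_j\bphi_j^*).
\]
Since $\sum_k\bphi_k\bphi_k^*=\F^\T\R\R^*\F\preceq\eta^{-2}\I$, we get $\|\sum_e\EE'\D_e\D_e^*\|\prec\eta^4$. The same bound holds for $\D_e^*\D_e$, which is the complex conjugate of $\D_e\D_e^*$.

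The squares of the Hermitian matrices $(\D_e+\D_e^*)/2$ and $(\D_e-\D_e^*)/(2\mathrm i)$ add up to $(\D_e\D_e^*+\D_e^*\D_e)/2$. We may thus apply Lemma~\ref{le:es} to both Hermitian parts of $\F^\T\R\F$, taking $p$ large to absorb the dimension. With \eqref{eq:mean}, this gives
\[
\|\F^\T\R\F-\ms\I\|\prec\eta^2 .
\]

\emph{Step 5: from resolvents to intervals.}
Both $\R$ and $\ms$ are $\eta^{-2}$-Lipschitz in $z$. By Markov's inequality on a grid of mesh $\eta^4$, with probability at least $1-n^{-3}$,
\[
\|\F^\T\R\F-\ms\I\|\le\eta\quad\text{and}\quad|(2n)^{-1}\tr\R-\ms|\le\eta\qquad\text{for all }z\in[-4,4]+\mathrm i\eta .
\]
Let $\mu'$ be the empirical spectral measure of $\bH$, or its spectral measure at any unit vector in the range of $\F$. Convolve $\mu$ and $\mu'$ with the Cauchy law of scale $\eta$. The two densities differ by at most $\eta$ on $[-4,4]$. The first has mass $O(\eta)$ outside this interval, hence so does the second, and the two laws are within $O(\eta)$ in total variation.

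The Cauchy variable exceeds $\sqrt\eta$ in modulus with probability at most $\sqrt\eta$, and $\mu$ has a bounded density. So the distribution functions of $\mu$ and $\mu'$ differ by $O(\sqrt\eta)$, uniformly in the choice of $\mu'$.
\end{proof}

We now construct the rotations, using the classical device of cutting a spectrum into short pieces. Truncating the entries of $\G$ at $\varepsilon\ge n^{-1/4}$ gives an admissible matrix, which equals $\G$ with probability at least $1-e^{-c\sqrt n}$. We may therefore assume the conclusions of Lemma~\ref{le:iso} for both $\Z$ and $\G$.

Write a full SVD as $\Z=\U_\Z\bSigma_\Z\V_\Z^\T=\sum_k\sigma_k\mathbf u_k\mathbf v_k^\T$. Let $\B=[\U_\Z^\T\U,\ \V_\Z^\T\V]\in\RR^{n\times2r}$, with rows $\mathbf b_k^\T$. The projection onto the eigenvectors $(\mathbf u_i,\mathbf v_i)/\sqrt2$ of $\bH$, for $i\le k$, lies between $1_{(\sigma_k,\infty)}(\bH)$ and $1_{[\sigma_k,\infty)}(\bH)$. Lemma~\ref{le:iso} therefore gives
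\begin{equation}\label{eq:gram}
\Big|\mu([\sigma_k,\infty))-\frac k{2n}\Big|\le\zeta,\qquad \Big\|\sum_{i\le k}\mathbf b_i\mathbf b_i^\T-\frac kn\I\Big\|\le4\zeta .
\end{equation}
A subinterval of $[0,2]$ of length $h$ has $\mu$-mass at least $ch^{3/2}$, and $\sigma_1\le2+\zeta$. Hence
\begin{equation}\label{eq:rigid}
|\sigma_k(\Z)-\lambda_k|\le C\zeta^{2/3},\qquad |\lambda_k-\lambda_l|\le C(|k-l|/n)^{2/3}.
\end{equation}

Split $[n]$ into $L=\lfloor\zeta^{-1/2}\rfloor$ consecutive blocks whose sizes $n_\ell$ differ by at most one. Let $\B_\ell$ be the corresponding blocks of rows of $\B$. By \eqref{eq:gram}, $\|\B_\ell^\T\B_\ell-(n_\ell/n)\I\|\le8\zeta=o(1/L)$. So $\B_\ell$ has full column rank, and its polar factor $\J_\ell$ has orthonormal columns and satisfies
\[
\|\B_\ell-\sqrt{n_\ell/n}\,\J_\ell\|\le C\zeta\sqrt L .
\]
Define $\B'$ and $\J'_\ell$ in the same way from $\G$. Choose orthogonal $\bT_\ell$ with $\bT_\ell\J'_\ell=\J_\ell$, and let $\bT=\diag(\bT_1,\dots,\bT_L)$. Then $\|\bT\B'-\B\|\le C\zeta L\le C\sqrt\zeta$. The orthogonal matrices $\bO_1=\U_\Z\bT\U_\G^\T$ and $\bO_2=\V_\Z\bT\V_\G^\T$ thus satisfy
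\[
\|\bO_1\U-\U\|+\|\bO_2\V-\V\|\le C\sqrt\zeta .
\]
By \eqref{eq:rigid}, both $\bSigma_\Z$ and $\bSigma_\G$ are within $C\zeta^{1/3}$ of one diagonal matrix that is constant on each block. That matrix commutes with $\bT$, so
\[
\|\Z-\bO_1\G\bO_2^\T\|=\|\bSigma_\Z-\bT\bSigma_\G\bT^\T\|\le C\zeta^{1/3}.
\]

It remains to fix $\U$ and $\V$ exactly. Put $\U'=\bO_1\U$ and $\X=\U\U'^\T+(\I-\U\U^\T)(\I-\U'\U'^\T)$. Then $\|\X-\I\|\le C\sqrt\zeta$, $\X\U'=\U$ and $\X^\T\X\U'=\U'$. So the orthogonal polar factor of $\X$ is within $C\sqrt\zeta$ of $\I$ and maps $\U'$ to $\U$. Multiply $\bO_1$ on the left by this factor, and correct $\bO_2$ likewise. The total error is $C\zeta^{1/3}=C\varepsilon^{1/90}$. \qed

\subsection{Proof of Theorem~\ref{th:main}}\label{ap:main}

\begin{Lemma}[The balanced noise is admissible]\label{le:adm}
Under Assumption~\ref{as}, there is a deterministic set $\cB\subset\cT^2$ with $\sum_\cB Q_{xy}\le N^{-c}$ and the following properties. W.h.p., $\cB$ contains no edge. On $\cT^2\setminus\cB$, we have $w_{xy}\ge N^c$. The matrix $\Z$ obtained from $\W_\cT-\M_\cT$ by setting the entries in $\cB$ to zero is admissible for some $c_0=c_0(m,\gamma)$, and w.h.p.\ $\|\W_\cT-\M_\cT-\Z\|\le N^{-c}$.
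\end{Lemma}

\begin{proof}
We have $|W_{xy}-M_{xy}|\le(\gamma w_{xy})^{-1/2}$ and
\begin{equation}\label{eq:var}
\operatorname{Var}W_{xy}=Q_{xy}\frac{1-P_{xy}}{1-\bar p}=\big(1+O(N^{-\gamma})\big)Q_{xy}.
\end{equation}
Recall also that $\Q^{\otimes K}$ is doubly stochastic.

Suppose first that $\psi(t)\le1-\gamma$ with $0<t\le1/\gamma$. Let $\cB=\{(x,y):w_{xy}<N^{c_1}\}$. Since $\sum_{x,y}Q_{xy}w_{xy}^{-t}=\psi(t)^K$,
\[
\sum_\cB Q_{xy}\le N^{c_1t}(1-\gamma)^K,\qquad \sum_\cB P_{xy}\le N^{c_1(1+t)}(1-\gamma)^K .
\]
Both sums are at most $N^{-c}$ if $c_1$ is small. The first bound and \eqref{eq:var} make $\Z$ admissible. By the second, w.h.p.\ $\cB$ contains no edge. In that case $\|\W-\M-\Z\|_F^2=\sum_\cB M_{xy}^2\le\gamma^{-1}\sum_\cB Q_{xy}$.

In the other case, take $\cB=\emptyset$. By \eqref{eq:typ}, $w_{xy}\ge(1+\gamma)^{K/2}$ on $\cT^2$. Fix $x\in\cT$ and draw $y$ with probability $Q_{xy}$. The letters of $y$ are independent. By \eqref{eq:mix}, their expected frequencies are within $(1-\gamma^3)\rho$ of $1/m$. Hoeffding's inequality gives
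\[
\sum_{y\notin\cT}Q_{xy}\le2m\exp(-2\gamma^6\rho^2K).
\]
The same holds for columns, so $\Z$ is admissible by \eqref{eq:var}.
\end{proof}

By Proposition~\ref{pr:signal}(ii), after decreasing $c_0$, the rows of $\U$ and $\V$ have norm at most $n^{-c_0}$. Apply Proposition~\ref{pr:noise} to the matrix $\Z$ of Lemma~\ref{le:adm}, and use $\|\M_\cT-\bS_\tau\|\le\tau$. This proves \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{th:sharp}}\label{ap:sharp}

\paragraph{Item (i).} The bound \eqref{eq:typ} uses only $\min P_{uv}\ge\gamma$. If $\kappa<1$ and $\rho$ is small, it gives $w_{xy}\le N^{-c}$ on $\cT_\rho^2$. The expected number of edges inside $\cT_\rho$ is then at most $N^{-c}\sum Q_{xy}=N^{1-c}$. The rank of $\A$ is at most the number of these edges plus $2(N-|\cT_\rho|)$. The inequalities of Markov and Hoeffding finish the proof.

\paragraph{Item (ii).} The function $\psi$ is convex on $\RR$, with $\psi'(0)=-m\log\kappa<0$. Hence
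\[
\inf_{t\ge0}\sum_{u,v}P_{uv}w_{uv}^{-t}=\inf_{t\ge0}\psi(t-1)=\psi_*>1 .
\]
Apply Lemma~\ref{le:cramer} with weights $P_{uv}$ and values $-\log w_{uv}$, whose maximum is positive. For small $\delta>0$, the sum of $P_{xy}$ over pairs with $w_{xy}<e^{-\delta K}$ is at least $N^c$.

For each such pair, one of the two possible values of $W_{xy}$ is at distance at least $e^{\delta K/2}/2$ from $S_{xy}$. That value occurs with probability at least $\min(P_{xy},1-P_{xy})=P_{xy}$. By independence, it occurs for some pair with probability at least $1-e^{-N^c}$.

\paragraph{Item (iii).} By Lemmas~\ref{le:norm} and~\ref{le:adm}, w.h.p.\ $\|\W-\M\|\le3$. If $\|\W-\bL\|\le t$, then $\|\M-\bL\|\le t+3$, so $\rank\bL\ge r(t+3)$. Now use Proposition~\ref{pr:signal}(iii).

\paragraph{Item (iv).} As $\rank\Q\ge2$, we have $\Q\ne\one\one^\T/m$ and thus $\sum Q_{uv}\log(mQ_{uv})>0$. By the law of large numbers, for small $c$ the set $\mathcal E=\{(x,y):Q_{xy}\ge N^{c-1}\}$ has mass $1-o(1)$ under the probabilities $Q_{xy}/N$. Also $|\mathcal E|\le N^{2-c}$.

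Let $\Z$ be as in Lemma~\ref{le:adm}. By \eqref{eq:var} and Chebyshev's inequality, its squared entries in $\mathcal E$ sum to $(1+o_P(1))n$. By Markov's inequality, those of $\Z'$ sum to $o_P(n)$. So $\|\Z-\Z'\|\ge n^{-1/2}\|\Z-\Z'\|_F\ge1-o_P(1)$. Finally, $\|\W_\cT-\bS_\tau-\Z\|=o_P(1)$. \qed

\subsection{Proof of Theorem~\ref{th:flat}}\label{ap:flat}

\paragraph{Item (i).} Weyl's inequality gives $\sigma_1(\bP_1)\le mp(1+\delta)$ and $\sigma_2(\bP_1)\le mp\delta$. Therefore
\[
\|\bP_K-\bP^{(j)}\|=\sigma_1(\bP_1)^{K-j-1}\sigma_2(\bP_1)^{j+1}\le3d\delta^{j+1}.
\]
Every entry of $\Z$ has variance $v(1+O(K\delta))$. The change caused by rescaling thus has independent centered entries of size $O(K\delta)$, whose variances sum to $O(K^2\delta^2d)$ along rows and columns. Lemma~\ref{le:norm} bounds its norm by $O(K\delta\sqrt d)$ w.h.p.

\paragraph{Item (ii).} The matrix $\Z/\sqrt{Nv}$ is admissible. The leading singular vectors of $\bP_1$ are positive, and each is proportional to the image of the other under $\bP_1$ or $\bP_1^\T$. Their entries therefore have ratios at most $(1+\delta)/(1-\delta)$. It follows that each of the $O(K^j)$ product singular vectors in $\bP^{(j)}$ has entries $O(N^{-1/2})$. Proposition~\ref{pr:noise} applies and gives the claim.

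\paragraph{Item (iii).} Here $\sigma_1(\bP_1)=mp$ and $\sigma_2(\bP_1)=p\delta\|\X\|$. So $\bP_K$ has at least $\binom K{j+1}$ singular values equal to $d(\delta\|\X\|/m)^{j+1}\gg\sqrt d$. Since $\|\Z\|\le3\sqrt d$ w.h.p., Weyl's inequality concludes. \qed

\subsection{Proof of Proposition~\ref{pr:data}}\label{ap:data}

Consider the matrix with entries $A_{xy}/w_{xy}$. By Lemma~\ref{le:adm}, w.h.p.\ it vanishes on $\cB$. Off $\cB$, its entries are at most $N^{-c}$, with mean $Q_{xy}$ and variance at most $N^{-c}Q_{xy}$. By Bernstein's inequality and Lemma~\ref{le:norm}, w.h.p.\ its row and column sums are within $N^{-c_2}$ of $1$, and it is within $N^{-c_2}$ of $\Q^{\otimes K}$ in norm, for some $c_2>0$. By \eqref{eq:mix}, $\sigma_2(\Q^{\otimes K})\le1-\gamma^3$.

Let $\B$ be the dilation of this matrix. Put $\D=\diag(\B\one)$, $\bT=(\I-\D^{-1}\B)/2$ and $\boldsymbol\chi=(\one_N,-\one_N)$. The matrix $\bT$ has $\ell_\infty$ operator norm at most $1$, and it is self-adjoint for the inner product weighted by $\D$. It fixes $\boldsymbol\chi$, and its other eigenvalues lie in $[0,1-\gamma^3/4]$. For $\mathbf y\perp\boldsymbol\chi$, the vector $\mathcal L\mathbf y=\frac12\sum_{k\ge0}\bT^k\D^{-1}\mathbf y$ therefore solves $(\D+\B)\mathcal L\mathbf y=\mathbf y$, and
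\[
\|\mathcal L\mathbf y\|_\infty\le C\sum_{k\ge0}\min\big\{1,\sqrt N(1-\gamma^3/4)^k\big\}\|\mathbf y\|_\infty\le CK\|\mathbf y\|_\infty .
\]

Put $\mathcal R(\mathbf h)_i=\sum_jB_{ij}(e^{h_i+h_j}-1-h_i-h_j)$. The vectors $\one$, $\B\one$ and $\mathcal R(\mathbf h)$ are all orthogonal to $\boldsymbol\chi$. Moreover $\|\mathcal R(\mathbf h)\|_\infty\le C\|\mathbf h\|_\infty^2$ for $\|\mathbf h\|_\infty\le1$. So the map $\mathbf h\mapsto\mathcal L(\one-\B\one-\mathcal R(\mathbf h))$ sends the ball $\|\mathbf h\|_\infty\le N^{-c_2/2}$ into itself.

By Brouwer's theorem it has a fixed point, at which $\sum_jB_{ij}e^{h_i+h_j}=1$ for all $i$. This is a doubly stochastic scaling of $\A$, and the scaled matrix is unique \cite{sk}. Take $\diag(\D_1,\D_2)=\diag(e^{h_i/2})$. \qed

\section{Spectral Analysis of Random Kronecker Graphs}\label{ap:spec}

In this appendix $\tau=N^{-\gamma/8}$, $r=\rank\bS_\tau$, and $\Z$ is as in Lemma~\ref{le:adm}. W.h.p., $\|\W_\cT-\bS_\tau-\Z\|\le N^{-c}$ and the conclusions of Lemma~\ref{le:iso} hold.

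\subsection{Proof of Theorem~\ref{th:spectrum}}

It suffices to study $\hat\sigma_k=\sigma_k(\bS_\tau+\Z)$. Interlacing and \eqref{eq:rigid} give
\begin{equation}\label{eq:bulk}
\min(\hat\sigma_k,2)=\lambda_k+O\big(\zeta^{2/3}+(r/n)^{2/3}\big).
\end{equation}

For $x\ge2+\sqrt\zeta$, let $h\in(1,x)$ solve $h+1/h=x$, so that $\int(x-t)^{-1}\mu(dt)=1/h$. On $[-2-\zeta,2+\zeta]$, the function $t\mapsto(x-t)^{-1}$ has total variation at most $C/(x^2\sqrt\zeta)$. Put $\X=\F^\T(x-\bH)^{-1}\F$. Integration by parts and Lemma~\ref{le:iso} give $\|\X-\I/h\|\le C\sqrt\zeta/x^2$. Hence $\|\X^{-1}-h\I\|\le C\sqrt\zeta$, uniformly in $x$.

The dilation of $\bS_\tau+\Z$ is $\bH+\F\D\F^\T$, where $\D$ is the dilation of $\bTheta$. Since $x-\bH\succ0$, Sylvester's law of inertia shows that the number of its eigenvalues above $x$ equals the number of eigenvalues of $(x-\bH)^{-1/2}\F\D\F^\T(x-\bH)^{-1/2}$ above $1$. This last matrix has the same nonzero eigenvalues as $\X^{1/2}\D\X^{1/2}$. The count therefore equals the number of positive eigenvalues of $\D-\X^{-1}$.

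It follows that $\hat\sigma_k>x$ if $\sigma_k(\M_\cT)>h+C\sqrt\zeta$, and that $\hat\sigma_k\le x$ if $\sigma_k(\M_\cT)\le h-C\sqrt\zeta$. The map $h\mapsto h+1/h$ is increasing and $1$-Lipschitz on $[1,\infty)$, so
\[
\max(\hat\sigma_k,2)=2+f(\sigma_k(\M_\cT))+O(\sqrt\zeta).
\]
Adding this to \eqref{eq:bulk} and subtracting $2$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{th:lognormal}}

\begin{Lemma}[Few small singular values]\label{le:small}
Let $I,J\subset\cT$ be deterministic with $|I|=|J|$. The submatrix $\Z_{I,J}$ has $o_P(N)$ singular values below $1/K$.
\end{Lemma}

\begin{proof}
Set the entries of $\Z$ outside $I\times J$ to zero, and let $\bH$ be the dilation of the result. Equation \eqref{eq:dyson} still holds, and we use it at $z=\mathrm i/K$. By the block structure, $g_k=\mathrm iKh_k$, where $h_k=\EE[(\I+K^2\bH^2)^{-1}]_{kk}\in[0,1]$. Thus, uniformly in $k$,
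\[
1-h_k-K^2h_k(\cS\mathbf h)_k=o(1).
\]
Write $h_x$ and $h'_y$ for the row and column coordinates of $\mathbf h$. Then
\[
\sum_{x\in I,\,y\in J}h_xh'_y\,\EE Z_{xy}^2\le\frac{2N}{K^2},\qquad \sum_{x\in I}h_x=\sum_{y\in J}h'_y=\EE\sum_{k\le|I|}\frac1{1+K^2\sigma_k(\Z_{I,J})^2}.
\]
Suppose that the last quantity is at least $2\delta N$ along a subsequence. Then $I'=\{x\in I:h_x\ge\delta\}$ and $J'=\{y\in J:h'_y\ge\delta\}$ each have at least $\delta N$ elements. By the first bound, \eqref{eq:var} and $\sum_\cB Q_{xy}\le1$, we get $\sum_{I'\times J'}Q_{xy}=o(N)$. This contradicts Lemma~\ref{le:hit}. So the quantity is $o(N)$, and Markov's inequality concludes.
\end{proof}

Let $\tilde\Z=\W_\cT-\bS_\tau$ and $\X=\diag(\sqrt{a_x})\,\tilde\Z\,\diag(\sqrt{b_y})$, with indices in $\cT$. After padding with zeros, $\sqrt{1-\bar p}\,\X$ differs from $\A$ by a matrix of rank $o(N)$. The claimed limit $q(\beta)=(\varsigma_a+\varsigma_b)\Phi^{-1}(1-\beta)$ is continuous in $\beta$. By interlacing, it suffices to show that
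\[
f_K(\beta):=K^{-1/2}\log\big(\sigma_{\lceil\beta n\rceil}(\X)^2/\kappa^K\big)\longrightarrow q(\beta)\qquad\text{in probability.}
\]

Let $a_{(k)}$ and $b_{(k)}$ be the weights on $\cT$ in decreasing order, and put
\[
q_K(\beta)=K^{-1/2}\log\big(a_{(\lceil\beta n\rceil)}b_{(\lceil\beta n\rceil)}/\kappa^K\big).
\]
For a uniform word $x$, $\log a_x$ is a sum of $K$ i.i.d.\ terms with mean $\frac12\log\kappa$ and variance $\varsigma_a^2$, and similarly for $b$. Since $n/N\to1$, the central limit theorem gives $q_K\to q$ pointwise. The $q_K$ are bounded in $L^2(0,1)$, so they also converge in $L^1(0,1)$.

Horn's inequality $\prod_{i\le k}\sigma_i(\B\C)\le\prod_{i\le k}\sigma_i(\B)\sigma_i(\C)$, with $\|\tilde\Z\|\le3$ w.h.p., gives
\begin{equation}\label{eq:up}
\int_0^\beta f_K\le\int_0^\beta q+o_P(1).
\end{equation}
For a lower bound, fix $0<\delta<1-\beta$ and put $\ell=\lceil(\beta+\delta)n\rceil$. Let $I$ and $J$ index the $\ell$ largest row and column weights. Then $\sigma_k(\X)\ge\sqrt{a_{(\ell)}b_{(\ell)}}\,\sigma_k(\tilde\Z_{I,J})$. By Lemma~\ref{le:small} and $\|\tilde\Z-\Z\|\le N^{-c}$, we have $\sigma_{\lceil\beta n\rceil}(\tilde\Z_{I,J})\ge1/(2K)$ with probability tending to one. So $f_K(\beta)\ge q(\beta+\delta)-o_P(1)$. Letting $\delta\to0$, we obtain
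\begin{equation}\label{eq:low}
f_K(\beta)\ge q(\beta)-o_P(1)\qquad\text{for each }\beta\in(0,1).
\end{equation}

Since $f_K$ is nonincreasing, Riemann sums with right endpoints turn \eqref{eq:low} into $\int_0^{\beta'}f_K\ge\int_0^{\beta'}q-o_P(1)$ for each $\beta'\in(0,1)$. Subtract this bound at $\beta'=\beta-\delta$ from \eqref{eq:up}:
\[
\delta f_K(\beta)\le\int_{\beta-\delta}^\beta f_K\le\delta\,q(\beta-\delta)+o_P(1).
\]
Letting $\delta\to0$ gives the upper bound that matches \eqref{eq:low}. \qed

\end{document}
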